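# HOW MANY SIGNAL COMPONENTS CAN BE ESTIMATED IN THE NONLINEAR FUNCTION-ON-FUNCTION ADDITIVE MODEL?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qi and Luo (2019) fit the nonlinear function-on-function additive model by estimating the Karhunen-Loève expansion of its signal term by term. We find the minimax rates, jointly in the index $k$ and the sample size $n$, for the $k$th eigenvalue, the $k$th response function and the whole $k$th term. We assume fully observed curves, bounded predictors, a kernel bounded in $C^2$, independent noise with a bounded fourth moment, and their polynomial condition, with exponent $\theta$, on the signal eigenvalues and their gaps. These assumptions force $\theta>5$. The three targets can then be estimated with uniformly vanishing relative error exactly when $k$ is of smaller order than $n^{5/(6\theta)}$, $n^{5/(6\theta+6)}$ and $n^{5/\max(7\theta,6\theta+6)}$, respectively. The penalized eigenvalue problem of Qi and Luo succeeds below $n^{5/(7\theta+7)}$. Between this order and the third limit, we construct models on which it misses the $k$th component for all penalties simultaneously. A degrees-of-freedom correction attains all three minimax rates.

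**Key words and phrases:** Additive model, bias correction, function-on-function regression, Karhunen-Loève expansion, minimax lower bound, signal compression.

## 1. Introduction

Additive structure is a common way to relax linearity in functional regression. It was developed for scalar responses by Müller, Wu and Yao (2013) and McLean et al. (2014), and for functional responses by Scheipl, Staicu and Greven (2015), Kim et al. (2018) and Qi and Luo (2019). With one predictor curve, the function-on-function model is

$$Y(t)=\mu(t)+S(t)+\varepsilon(t),\qquad S(t)=\int_0^1F(X(s),s,t)\,ds-\mathrm E\int_0^1F(X(s),s,t)\,ds,\tag{1.1}$$

for $0\le t\le1$. Extending the signal compression of Luo and Qi (2017), Qi and Luo (2019) use the Karhunen-Loève expansion $S=\sum_kr_k\phi_k$, whose partial sums are the best predictors with a given number of terms. They estimate the terms in order through a penalized generalized eigenvalue problem. Their Theorem 3 bounds the error of the fitted sum when the variances $\sigma_k^2=\|\phi_k\|^2$ decay as $k^{-\theta}$, and it retains about $n^{1/(6\theta+4)}$ terms.

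Optimal rates for predicting the whole signal were obtained by Wang and Ruppert (2015) and Reimherr, Sriperumbudur and Taoufik (2018), under eigenvalue assumptions on an operator determined by the predictor. These rates do not determine how much of the decomposition can be recovered. Neighboring terms are told apart by gaps that may be as small as $k^{-\theta-1}$, and an optimal predictor need not resolve such gaps optimally.

In this paper, we determine how far the decomposition can be estimated, both by any method and by signal compression. For a kernel bounded in $C^2$, an arbitrary predictor with values in $[0,1]$, and the noise and eigenvalue conditions of Section 2.1, the limits are as follows.

| Target | The relative error can tend to zero uniformly if and only if |
|---|---|
| eigenvalue $\sigma_k^2$ | $k=o(n^{5/(6\theta)})$ |
| response function $\phi_k$ | $k=o(n^{5/(6\theta+6)})$ |
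| term $r_k\phi_k$ | $k=o(n^{5/\max(7\theta,\,6\theta+6)})$ |

The limits follow from upper and lower bounds that match up to constants. The lower bounds hold even when all predictor curves are straight lines from one known distribution. Signal compression stops earlier, at $k\asymp n^{5/(7\theta+7)}$. A large penalty shrinks the $k$th component below its neighbor, while a small penalty lets fitted noise lift the neighbor above it. We remove the second effect by an operator version of the adjusted $R^2$, which permits a smaller penalty and closes the gap.

Several ingredients have precedents. The distinction between estimating a function and estimating its squared norm, and the mixture argument behind it, come from Bickel and Ritov (1988), Hall and Marron (1990) and the testing theory in Ingster and Suslina (2003). For matrices, Cai and Zhang (2018) showed that left and right singular vectors can have different optimal rates, and Zhang, Cai and Wu (2022) removed noise bias from a Gram matrix. Our perturbation lemma uses the weighting of Mas and Ruymgaart (2015), Wahl (2019) and Jirak and Wahl (2020). The ridge bound is of the kind proved by Caponnetto and De Vito (2007), and the calculation for lines is the Fourier slice argument of tomography (Natterer (1986)). The covariance of a conditional mean also arises in functional sliced inverse regression (Chen et al.), where one conditions on a scalar. To our knowledge, the joint rates in $(k,n)$ and the failure of signal compression for all penalties are new.

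Section 2 states the results for one predictor, and Section 3 extends them to several. Section 4 discusses their scope. All proofs are in the Supplementary Materials that follow.

## 2. Signal Components with One Functional Predictor

We observe $n$ independent copies $(X_l,Y_l)$ from (1.1). The process $X$ is measurable with values in $[0,1]$. The noise is a centered element of $L^2=L^2[0,1]$, independent of $X$, and $\mu\in L^2$ is arbitrary. For operators, $\|\cdot\|$ and $\|\cdot\|_2$ are the operator and Hilbert-Schmidt norms. Constants, including those in $\lesssim$ and $\asymp$, do not depend on $n$, $k$, the penalty, or the model within its class.

### 2.1. The decomposition and the model classes

Let $\mathcal H$ be a separable Hilbert space continuously embedded in $C([0,1]^2)$. The main example is the Sobolev space $H^m$, for an integer $m\ge2$, with any equivalent Hilbert norm. Qi and Luo use $H^2$. There is a bounded, centered random element $Z$ of $\mathcal H$ such that

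$$r(G):=\int_0^1G(X(s),s)\,ds-\mathrm E\int_0^1G(X(s),s)\,ds=\langle Z,G\rangle_{\mathcal H}.$$

Let $\Sigma=\mathrm E(Z\otimes Z)$ have eigenvalues $\rho_1\ge\rho_2\ge\cdots$. We identify $F$ with the operator $v\mapsto\int F(\cdot,\cdot,t)v(t)\,dt$ from $L^2$ to $\mathcal H$. Then $S=F^*Z$ has covariance operator $\Gamma=F^*\Sigma F$, with decreasing eigenvalues $\sigma_k^2$ and unit eigenfunctions $e_k$. The $k$th component consists of

$$\phi_k=\sigma_ke_k,\qquad r_k=r(Fe_k)/\sigma_k,\qquad T_k=r_k\phi_k=\langle S,e_k\rangle e_k .$$

The function $T_k$ of the predictor is identifiable when $\sigma_k^2$ is simple, even if $F$ is not. The first condition below is that of Qi and Luo.

**Condition 1.** For all $j\ge1$, $\;C_0^{-1}j^{-\theta}\le\sigma_j^2\le C_0j^{-\theta}$ and $\sigma_j^2-\sigma_{j+1}^2\ge C_0^{-1}j^{-\theta-1}$.

**Condition 2.** $\mathrm E\|\varepsilon\|^4\le C_0$.

We consider two classes of models satisfying both conditions.

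- The class $\mathcal Q(m,\theta)$ requires $\|F\|_{C^m([0,1]^3)}\le C_0$ and places no further restriction on the law of $X$. For $m=2$, this is the setting of Theorem 3 of Qi and Luo with uniform constants.
- The class $\mathcal P(\alpha,\theta)$, defined for $\alpha>1$ and $\theta>2\alpha$, requires $\|F\|_2^2=\int\|F(\cdot,\cdot,t)\|_{\mathcal H}^2dt\le C_0$ and $\rho_j\le C_0j^{-\alpha}$.

**Proposition 1.** *If $\theta\le2m+1$, then $\mathcal Q(m,\theta)$ is empty. Otherwise it is contained in $\mathcal P(m+1/2,\theta)$, with $\mathcal H=H^m$ and a larger $C_0$.*

Whenever $\mathcal Q(m,\theta)$ is considered, we take $\mathcal H=H^m$, $\alpha=m+1/2$ and $\theta>2m+1$. Two scales govern the problem:

$$\delta_n=n^{-\alpha/(\alpha+1)},\qquad\tau_n=n^{-2\alpha/(2\alpha+1)}.$$

For $m=2$ they are $n^{-5/7}$ and $n^{-5/6}$.

### 2.2. Estimation of $\sigma_k^2$, $\phi_k$ and $T_k$

Give $\mathbb R^n$ the inner product $\langle a,b\rangle_n=a^\top b/n$, and take adjoints accordingly. Define the observable operators

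$$(\Phi G)_l=\langle Z_l-\bar Z,G\rangle_{\mathcal H},\qquad(\mathbf Yv)_l=\langle Y_l-\bar Y,v\rangle,\qquad\hat\Sigma=\Phi^*\Phi .$$

For $\lambda>0$, put

$$\hat F_\lambda=(\hat\Sigma+\lambda)^{-1}\Phi^*\mathbf Y,\qquad A_\lambda=\Phi(\hat\Sigma+\lambda)^{-1}\Phi^*,\qquad M_\lambda=\mathbf Y^*A_\lambda\mathbf Y .$$

Problem (2.14) of Qi and Luo successively maximizes

$$\frac{\|\mathbf Y^*\Phi G\|^2}{\|\Phi G\|_n^2+\lambda\|G\|_{\mathcal H}^2},\tag{2.1}$$

subject to orthogonality for the form in the denominator. By the singular value decomposition of $\mathbf Y^*\Phi(\hat\Sigma+\lambda)^{-1/2}$, the $k$th maximum is the $k$th eigenvalue of $M_\lambda$. When it is positive, the $k$th solution is a multiple of $\hat F_\lambda\tilde e_{k,\lambda}$, where $\tilde e_{k,\lambda}$ is a corresponding unit eigenfunction. Their $k$th score vector is thus proportional to

$$\tilde R_{k,\lambda}=A_\lambda\mathbf Y\tilde e_{k,\lambda},$$

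and its sample covariance with the response is proportional to $\tilde e_{k,\lambda}$.

We replace $M_\lambda$ by

$$\hat\Gamma_\lambda=\frac{M_\lambda-\pi_\lambda\mathbf Y^*\mathbf Y}{1-\pi_\lambda},\qquad\pi_\lambda=\frac{\operatorname{tr}A_\lambda}{n-1},\tag{2.2}$$

and set $\hat\Gamma=\hat\Gamma_{\tau_n}$. Let $\hat\sigma_k^2$ be its $k$th largest positive eigenvalue, with unit eigenfunction $\hat e_k$. If there are fewer than $k$ positive eigenvalues, set $\hat\sigma_k=0$ and take any unit $\hat e_k$. For a new curve, define

$$\hat\phi_k=\hat\sigma_k\hat e_k,\qquad\hat T_k=\langle Z_{\rm new}-\bar Z,\hat F_{\delta_n}\hat e_k\rangle_{\mathcal H}\,\hat e_k.\tag{2.3}$$

The direction is found with the small penalty $\tau_n$, and the score with the larger penalty $\delta_n$. Neither depends on $k$ or $\theta$.

### 2.3. Asymptotic theory

We use the relative losses

$$L_1=\Big(\frac{\hat\sigma_k^2}{\sigma_k^2}-1\Big)^2,\qquad L_2=\min_\pm\frac{\|\hat\phi_k\pm\phi_k\|^2}{\sigma_k^2},\qquad L_3=\frac{\mathrm E_{\rm new}\|\hat T_k-T_k\|^2}{\sigma_k^2},$$

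where $\mathrm E_{\rm new}$ averages over the new curve only. The corresponding rates are

$$\psi_1=\frac{k^\theta}{n}+k^{2\theta}\tau_n^2,\qquad\psi_2=\frac{k^{\theta+2}}n+k^{2\theta+2}\tau_n^2,\qquad\psi_3=k^\theta\delta_n+k^{2\theta+2}\tau_n^2 .$$

**Theorem 1.** *Take any sequence of models in $\mathcal P(\alpha,\theta)$, any $k=k_n$, and $i\in\{1,2,3\}$. If $\psi_i\to0$, the estimators defined by (2.2) and (2.3) satisfy $L_i=O_P(\psi_i)$.*

The sequence of models is arbitrary, so this bound is uniform over the class. When $\psi_i$ stays away from zero, the zero estimator has $L_i=1$. The next theorem therefore shows that $\min(1,\psi_i)$ is the minimax rate.

**Theorem 2.** *Let $\mathcal M$ be either*

*(a) the class $\mathcal Q(m,\theta)$, or*

*(b) the models in $\mathcal P(\alpha,\theta)$ with any one prescribed law of $X$ for which $\rho_j\asymp j^{-\alpha}$.*

*If $C_0$ is sufficiently large, there is $c>0$ such that, for all $n,k\ge1$ and $i\in\{1,2,3\}$,*

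$$\inf_{\rm estimators}\ \sup_{\mathcal M}\ P\{L_i\ge c\min(1,\psi_i)\}\ge\frac14 .$$

*This holds with one known Gaussian noise law and, in case (a), with one known law of $X$ supported on straight lines. Neither law depends on $n$ or $k$.*

Since $\theta>2\alpha$, the inequality $k^\theta\tau_n\le1$ implies $k\le\tau_n^{-1/(2\alpha)}=n\tau_n$. Hence $\psi_1\to0$ if and only if $k^\theta\tau_n\to0$, and $\psi_2\to0$ if and only if $k^{\theta+1}\tau_n\to0$. Together with the form of $\psi_3$, this gives the table in Section 1. For $m=2$ and $\theta>6$, there is a polynomial range of $k$ in which $\phi_k$ can be estimated uniformly consistently but $T_k$ cannot.

### 2.4. The limit of the uncorrected eigenvalue problem

Let $R_k=\Phi Fe_k/\sigma_k$ be the centered vector of true scores, and let $\operatorname{corr}_n$ denote sample correlation.

**Theorem 3.** *(i) For any sequence of models in $\mathcal P(\alpha,\theta)$, if $k^{\theta+1}\delta_n\to0$ and $\lambda=\delta_n$, then $|\langle\tilde e_{k,\lambda},e_k\rangle|$ and $|\operatorname{corr}_n(\tilde R_{k,\lambda},R_k)|$ tend to one in probability. The same holds for the corrected pair $(\hat e_k,\Phi\hat F_{\delta_n}\hat e_k)$ whenever $\psi_3\to0$.*

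*(ii) Let $\alpha=m+1/2$ and let $C_0$ be sufficiently large. If $k^{\theta+1}\delta_n\to\infty$ and $\psi_3\to0$, there is a sequence of models in $\mathcal Q(m,\theta)$ for which, in probability,*

$$\sup_{\lambda>0}|\langle\tilde e_{k,\lambda},e_k\rangle|\to0,\qquad\sup_{\lambda>0}|\operatorname{corr}_n(\tilde R_{k,\lambda},R_k)|\to0 .$$

For $m=2$, part (ii) covers $n^{5/(7\theta+7)}\ll k\ll n^{5/\max(7\theta,6\theta+6)}$. The supremum includes cross-validated and oracle penalties. The second step of Qi and Luo multiplies each score vector by a fitted function of $t$, so it cannot repair the $k$th term.

## 3. Signal Components with Multiple Functional Predictors

For fixed $p$, let $S$ be the centered version of $\sum_{j=1}^p\int F_j(X_j(s),s,\cdot)\,ds$, with each $\|F_j\|_{C^m}\le C_0$ and arbitrary dependence among the curves. Take $\mathcal H=(H^m)^p$ and $Z=(Z^{(1)},\dots,Z^{(p)})$.

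By the Cauchy-Schwarz inequality, $\Sigma\preceq p\operatorname{diag}(\Sigma^{(1)},\dots,\Sigma^{(p)})$. Thus $\rho_j\lesssim j^{-m-1/2}$, and the proof that $\theta>2m+1$ is unchanged. The proofs of Theorems 1 and 3(i) use only the boundedness of $Z$ and the inequalities defining $\mathcal P$. The examples for Theorems 2(a) and 3(ii) apply with $X_2,\dots,X_p$ nonrandom and $F_2=\dots=F_p=0$. These results therefore hold for every fixed $p$.

## 4. Discussion

For twice differentiable kernels, the data resolve signal eigenvalue gaps down to order $n^{-5/6}$. In the worst case, problem (2.1) resolves them only down to $n^{-5/7}$. The correction (2.2) needs just the trace of the smoother and the sample covariance of the responses.

The negative results concern individual components, and do not imply that the sum fitted by signal compression predicts poorly. The least favorable kernels depend on $n$ and $k$, and place noise of order one in the plane of $e_k$ and $e_{k+1}$. Faster rates may hold if the noise is known to be small there. We have not treated discretely observed curves, growing $p$, or adaptation to $\alpha$.

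## Supplementary Materials

Write $\tau=\tau_n$, $\delta=\delta_n$, $\sigma=\sigma_k$ and $\Delta=C_0^{-1}k^{-\theta-1}$. We often omit the subscripts $\lambda$ and $\mathcal H$. Let $\mathbf S=\Phi F$, $\mathbf E=\mathbf Y-\mathbf S$ and $\Gamma_n=\mathbf S^*\mathbf S$.

### S1. Proof of Proposition 1

The $m$th derivative of $S$ has a nonrandom modulus of continuity. Taylor polynomials of degree $m$ on $J$ equal intervals therefore approximate $S$ uniformly within $o(J^{-m})$. They lie in a fixed space of dimension $(m+1)J$, so $\sum_{j>(m+1)J}\sigma_j^2=o(J^{-2m})$. Condition 1 then forces $\theta>2m+1$.

Clearly $\|F\|_2\lesssim\|F\|_{C^m}$. To bound $\rho_j$, use a bounded linear extension of $G\in H^m$ to a function of period 2 in each variable. Its Fourier coefficients satisfy $\sum_{a,b}(1+|a|+|b|)^{2m}|c_{ab}|^2\lesssim\|G\|^2$, and

$$\int_0^1G(X(s),s)\,ds=\sum_{a,b}c_{ab}I_{ab},\qquad I_{ab}=\int_0^1e^{i\pi\{aX(s)+bs\}}ds .$$

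Parseval's identity gives $\sum_b|I_{ab}|^2=2$ for every $a$. The terms with $\max(|a|,|b|)>N$ thus define a functional of $G$ with squared norm $\lesssim\sum_a\max(|a|,N)^{-2m}\lesssim N^{1-2m}$. The other terms have a representer in a fixed space of dimension at most $(2N+1)^2$. Hence $\sum_{j>(2N+1)^2}\rho_j\lesssim N^{1-2m}$, and monotonicity gives $\rho_j\lesssim j^{-m-1/2}$. ∎

### S2. Three lemmas

We repeatedly use $0\preceq A\preceq I$ and

$$\Phi^*(I-A)\Phi\preceq\lambda,\qquad\langle y,Ay\rangle_n=\sup_{G\ne0}\frac{\langle y,\Phi G\rangle_n^2}{\|\Phi G\|_n^2+\lambda\|G\|^2},\qquad\mathrm E\operatorname{tr}A\lesssim\lambda^{-1/\alpha}.\tag{S.1}$$

The last bound follows from $\mathrm E\hat\Sigma\preceq\Sigma$ and Jensen's inequality, which give $\mathrm E\operatorname{tr}A\le\sum_j\rho_j/(\rho_j+\lambda)$.

**Lemma 1.** *Let $\Xi=n^{-1}\sum_l(S_l\otimes S_l-\Gamma+S_l\otimes\varepsilon_l+\varepsilon_l\otimes S_l)$. Then*

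$$\|\hat\Gamma-\Gamma-\Xi\|_2=O_P(\tau),\qquad\|M_\delta-\Gamma-\Xi\|_2=O_P(\delta).$$

*Proof.* Let $\lambda\in\{\tau,\delta\}$. Since $\operatorname{tr}A\le\operatorname{tr}\hat\Sigma/\lambda\lesssim1/\lambda=o(n)$, eventually $\pi_\lambda\le1/2$. Let $Q$ be the centering matrix, and put

$$W=\frac{A-\pi_\lambda Q}{1-\pi_\lambda},\qquad B=Q-W=\frac{Q-A}{1-\pi_\lambda}.$$

Both annihilate constants. Moreover $\operatorname{tr}W=0$, $\operatorname{tr}W^2\le4\operatorname{tr}A$ and $0\preceq B\preceq2I$. We have

$$\hat\Gamma_\lambda=(\mathbf S^*\mathbf S+\mathbf S^*\mathbf E+\mathbf E^*\mathbf S)-\mathbf S^*B\mathbf S-\mathbf S^*B\mathbf E-\mathbf E^*B\mathbf S+\mathbf E^*W\mathbf E .$$

The bracket equals $\Gamma+\Xi$ up to products of sample means, which are $O_P(1/n)$. By (S.1), $\operatorname{tr}(\mathbf S^*B\mathbf S)\le2\lambda\|F\|_2^2$. Given the predictors, $\|\mathbf S^*B\mathbf E\|_2^2$ has mean $n^{-1}\operatorname{tr}(\mathbf S^*B^2\mathbf S)\,\mathrm E\|\varepsilon\|^2\lesssim\lambda/n$.

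The last term is $n^{-1}\sum_{l,l'}W_{ll'}\varepsilon_l\otimes\varepsilon_{l'}$. Its conditional mean is zero because $\operatorname{tr}W=0$, and its conditional second moment is at most $2n^{-2}\operatorname{tr}(W^2)\,\mathrm E\|\varepsilon\|^4$. Therefore

$$\|\hat\Gamma_\lambda-\Gamma-\Xi\|_2=O_P(\lambda+n^{-1}\lambda^{-1/(2\alpha)})=O_P(\lambda).$$

Finally, $M_\delta-\hat\Gamma_\delta=\pi_\delta(\mathbf Y^*\mathbf Y-\hat\Gamma_\delta)$ and $\pi_\delta=O_P(\delta^{-1/\alpha}/n)=O_P(\delta)$. ∎

**Lemma 2.** *If $u/\delta\to\infty$, then $\Sigma+u\preceq2(\hat\Sigma+u)$ with probability tending to one. Also, with $\hat S=\hat F_\delta^*(Z_{\rm new}-\bar Z)$,*

$$\|\Phi(\hat F_\delta-F)\|_2^2+\mathrm E_{\rm new}\|\hat S-S\|^2=O_P(\delta).$$

*Proof.* Let $V=(\Sigma+u)^{-1/2}$. Then

$$\mathrm E\Big\|V\Big(n^{-1}\sum_lZ_l\otimes Z_l-\Sigma\Big)V\Big\|_2^2\le n^{-1}\mathrm E\|VZ\|^4\lesssim n^{-1}u^{-1-1/\alpha}\to0,$$

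and $\|V\bar Z\|^2=O_P\{1/(nu)\}$. This proves the first claim.

Since $\hat F_\delta-F=(\hat\Sigma+\delta)^{-1}(\Phi^*\mathbf E-\delta F)$,

$$\|(\hat\Sigma+\delta)^{1/2}(\hat F_\delta-F)\|_2^2\le2\operatorname{tr}(\mathbf E^*A_\delta\mathbf E)+2\delta\|F\|_2^2=O_P(\delta).$$

This bounds the in-sample error and gives $\|\hat F_\delta\|=O_P(1)$, so $\|\hat F_\delta^*\bar Z\|^2=O_P(1/n)$. By the first claim, $\|\Sigma^{1/2}(\hat F_\delta-F)\|_2^2=O_P(u)$ whenever $u/\delta\to\infty$. It is therefore $O_P(\delta)$. ∎

**Lemma 3.** *Let $\mathcal E$ be compact and self-adjoint, and define $(\hat\sigma_k^2,\hat e_k)$ from $\Gamma+\mathcal E$ as in Section 2.2. For $h>0$, let $D=|\Gamma-\sigma^2|+h$ and $\eta=\|D^{-1/2}\mathcal ED^{-1/2}\|$. If $\eta\le1$, then $|\hat\sigma_k^2-\sigma^2|\le\eta h$. If $h=\Delta$ and $\eta\le1/8$, the projection $w$ of $\hat e_k$ on $e_k^\perp$ satisfies*

$$\|D^{1/2}w\|\le8\eta\Delta^{1/2},\qquad\|w\|\le4\|D^{-1}\mathcal Ee_k\|+32\eta^2 .$$

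*Proof.* On unit vectors in $\operatorname{span}(e_1,\dots,e_k)$, the form of $\Gamma+\mathcal E-\sigma^2$ is at least $-\eta h$. On unit vectors orthogonal to $e_1,\dots,e_{k-1}$, it is at most $\eta h$. The min-max principle gives the first claim.

For the second, the rest of the spectrum of $\Gamma$ is at distance at least $\Delta$ from $\sigma^2$. Thus $|\Gamma-\hat\sigma_k^2|\succeq D/4$ on $e_k^\perp$. The vector $(\hat\sigma_k^2-\Gamma)w$ is the projection of $\mathcal E\hat e_k$ on that space. Hence

$$\|D^{1/2}w\|\le4\eta(\Delta^{1/2}+\|D^{1/2}w\|),\qquad\|w\|\le4\|D^{-1}\mathcal Ee_k\|+4\eta\Delta^{-1/2}\|D^{1/2}w\| .$$

These imply the stated bounds. ∎

### S3. Proofs of Theorems 1 and 3(i)

In every case considered, eventually $k^\theta\tau\le1$. Since $\theta>2\alpha$,

$$k\log(2k)\lesssim k^{\theta/(2\alpha)}\le n\tau.\tag{S.2}$$

Summing the gaps in Condition 1 gives $|\sigma_j^2-\sigma^2|\gtrsim|j-k|k^{-\theta-1}$ for $k/2\le j\le2k$, and $|\sigma_j^2-\sigma^2|\gtrsim\min(j,k)^{-\theta}$ otherwise. Therefore

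$$\sum_{j\ne k}\frac{\sigma_j^2}{|\sigma_j^2-\sigma^2|}\lesssim k\log(2k),\qquad\sum_{j\ne k}\frac{\sigma_j^2}{(\sigma_j^2-\sigma^2)^2}\lesssim k^{\theta+2}.\tag{S.3}$$

The signal is bounded and independent of the noise. So, for bounded self-adjoint $U$ and $V$,

$$\mathrm E\|U\Xi V\|_2^2\lesssim n^{-1}\{\operatorname{tr}(U\Gamma U)\|V\|^2+\|U\|^2\operatorname{tr}(V\Gamma V)\}.\tag{S.4}$$

Take $U=V=D^{-1/2}$ and $\mathcal E=\hat\Gamma-\Gamma$. Lemma 1 and (S.2)–(S.4) give

$$\eta^2=O_P\Big(\frac{\sigma^2}{nh^2}+\frac\tau h+\frac{\tau^2}{h^2}\Big).\tag{S.5}$$

*The eigenvalue.* By (S.5), $\eta=o_P(1)$ for every sequence $h\gg\sigma n^{-1/2}+\tau$. Lemma 3 gives $\hat\sigma_k^2-\sigma^2=O_P(\sigma n^{-1/2}+\tau)$, which is $L_1=O_P(\psi_1)$.

*The response function.* From now on, $D$ is defined with $h=\Delta$. If $\psi_2\to0$, then $\tau=o(\Delta)$. Since $\sigma^2/(n\Delta)\asymp k/n\lesssim\tau$, (S.5) becomes $\eta^2=O_P(\tau/\Delta)$. Taking $U=D^{-1}$ and $V=e_k\otimes e_k$ in (S.4), and using Lemma 1, gives $\|D^{-1}\mathcal Ee_k\|^2=O_P(\psi_2)$. Choose the sign of $\hat e_k$ so that $\langle\hat e_k,e_k\rangle\ge0$. Lemma 3 yields

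$$\|\hat e_k-e_k\|^2\le2\|w\|^2=O_P(\psi_2),\qquad\|D^{1/2}w\|^2=O_P(\tau).$$

Together with the eigenvalue bound, this proves $L_2=O_P(\psi_2)$.

*The term.* If $\psi_3\to0$, eventually $k^2\le\delta^{-1/\alpha}=n\delta$, so $\psi_2\le\psi_3$. Write

$$\hat T_k-T_k=\langle\hat S-S,\hat e_k\rangle\hat e_k+\langle S,\hat e_k-e_k\rangle\hat e_k+\langle S,e_k\rangle(\hat e_k-e_k).$$

Since $\Gamma\preceq|\Gamma-\sigma^2|+\sigma^2$, the middle term has mean square at most $\|D^{1/2}w\|^2+\sigma^2\|\hat e_k-e_k\|^2$. With Lemma 2, we obtain $\sigma^2L_3=O_P(\delta+\tau+\sigma^2\psi_2)$. This proves Theorem 1. ∎

For Theorem 3(i), note that $\Gamma_n-\Gamma$ is the noiseless version of $\Xi$, minus $\bar S\otimes\bar S$. Whenever $\tau=o(\Delta)$, we have $\sigma n^{-1/2}=o(\Delta)$ and

$$\|D^{-1/2}(\Gamma_n-\Gamma)D^{-1/2}\|=o_P(1),\qquad\|(\Gamma_n-\Gamma)e_k\|=o_P(\Delta).\tag{S.6}$$

The first bound follows as (S.5) did. The second uses $\mathrm E(\langle S,e_k\rangle^2\|S\|^2)\lesssim\sigma^2$.

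If $\delta=o(\Delta)$, Lemma 1 also gives $\eta=o_P(1)$ for $\mathcal E=M_\delta-\Gamma$. So in both cases of Theorem 3(i), the suitably signed eigenfunction $v$ satisfies $\|D^{1/2}(v-e_k)\|^2=o_P(\Delta)$. In particular, $\|v-e_k\|=o_P(1)$. Since $\delta=o(\sigma^2)$, Lemma 2 and (S.6) give

$$\|\Phi\hat F_\delta v-\mathbf Se_k\|_n\le\|\Phi(\hat F_\delta-F)\|+\|\mathbf S(v-e_k)\|_n=o_P(\sigma).$$

As $\|\mathbf Se_k\|_n/\sigma\to1$ in probability, the correlation tends to one. ∎

### S4. Proof of Theorem 2

**Building blocks.** We construct $\chi_1,\chi_2,\ldots\in\mathcal H$ and, for each $d\ge1$, functions $g_1,\dots,g_d\in\mathcal H$. Writing $g_a=\sum_ia_ig_i$, they have the following properties.

- **(B1)** The $r(\chi_j)$ are orthonormal and uncorrelated with every $r(g_i)$.
- **(B2)** For all $a\in\mathbb R^d$, $\;\mathrm E\,r(g_a)^2\asymp d^{-\alpha-1}|a|^2$ and $\|g_a\|^2\lesssim|a|^2/d$.
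- **(B3)** In the norm defining the class ($C^m$ or Hilbert-Schmidt), the kernel $\sum_jj^{-\theta/2}\chi_j(x,s)h_j(t)$ is bounded if the $h_j$ are uniformly bounded cosine polynomials of degree at most $j+2$. So is $g_a(x,s)h(t)$ if $\max_i|a_i|\le1$ and $h$ is a bounded cosine polynomial of degree at most 2.

In case (b), let $\varphi_j$ be the unit eigenfunctions of $\Sigma$. Take $\chi_j=\rho_{2j-1}^{-1/2}\varphi_{2j-1}$ and $g_i=d^{-1/2}\varphi_{2(d+i)}$. The properties follow from orthogonality and $\sum_jj^{\alpha-\theta}<\infty$.

In case (a), use the following law of $X$. With probability $1/2$, it is a constant uniform on $[0,1/2]$. Otherwise $X(s)=U+Vs$, where $U$ and $V$ are independent and uniform on $[0.6,0.9]$ and $[-0.1,0.1]$.

Fix $1<\gamma<\theta/(2m+1)$, and choose disjoint intervals in $(0,1/2)$ of lengths $cj^{-\gamma}$. Let $\chi_j(x)$ be a fixed smooth bump with integral zero, rescaled to the $j$th interval so that $\int\chi_j^2=1$. The $r(\chi_j)$ are then orthonormal. The $j$th term in (B3) has $C^m$ norm $\lesssim j^{-\theta/2+\gamma(m+1/2)}\to0$. The supports are disjoint, so the series converges in $C^m$ and has bounded norm.

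Next let $\Psi\ge0$ be smooth, nonzero and supported in $(0,1/24)$. Its Fourier transform has positive real part on $[-12\pi,12\pi]$. Put $N=10\lceil\sqrt d\rceil$, and choose distinct integer pairs $(p_i,q_i)\in[0.7N,0.8N)\times[0,N)$. Define

$$g_i(x,s)=N^{-m}\Psi'(Nx-p_i)\Psi(Ns-q_i).$$

Disjointness of the supports gives the norm bounds in (B2) and (B3).

Every line with $|V|\le0.1$ that meets these supports has $U\in[0.6,0.9]$, so integration over $U$ extends to the real line. It follows that $\int g_a(X(s),s)\,ds$ has mean zero. It vanishes on the constant curves, while $\chi_j$ vanishes on the others. This gives (B1).

The Fourier transform of $u\mapsto\int g_a(u+vs,s)\,ds$ is $\hat g_a(\xi,-v\xi)$. Plancherel's identity and a change of variables give

$$\mathrm E\,r(g_a)^2=cN^{-2m-3}\iint_{|\xi'|\le|\xi|/10}|\xi|\,|\hat\Psi(\xi)\hat\Psi(\xi')|^2\,\Big|\sum_ja_je^{-i(p_j\xi+q_j\xi')}\Big|^2d\xi\,d\xi'.$$

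The last factor integrates to $4\pi^2|a|^2$ over each period square. The rapid decay of $\hat\Psi$ bounds the integral by $C|a|^2$. Restriction to $[10\pi,12\pi]\times[-\pi,\pi]$ bounds it below by $c|a|^2$. Since $N^{-2m-3}\asymp d^{-\alpha-1}$, (B2) follows.

**Base models.** Let $u_j(t)=\sqrt2\cos(j\pi t)$. Take $\mu=0$ and $\varepsilon=\zeta_1u_1+\zeta_2u_2$, with independent standard normal $\zeta_1,\zeta_2$. Reorder the cosines as

$$f_k=u_1,\qquad f_{k+1}=u_2,\qquad f_j=u_{j+2}\ \ (j<k),\qquad f_j=u_j\ \ (j>k+1).$$

Let $F_0=\sum_jb_j\chi_jf_j$, with one of two choices of $b_j>0$.

- The *isolated* base has $b_j^2=3j^{-\theta}$ for $j<k$ and $b_j^2=j^{-\theta}$ for $j\ge k$. Raising its $k$th eigenvalue by at most $k^{-\theta}$ preserves the order and Condition 1.
- The *crowded* base has $b_j^2=j^{-\theta}$. Changing $\Gamma$ on $\operatorname{span}(f_k,f_{k+1})$ by an operator of norm at most $ck^{-\theta-1}$ preserves the order and Condition 1.

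In the crowded case, suppose the change has off-diagonal entry $b$. Diagonalizing the $2\times2$ block shows that $e_k$ turns through an angle $\vartheta$ with

$$|\sin\vartheta|\asymp|b|k^{\theta+1}.\tag{S.7}$$

Then $\phi_k$ moves by at least $b_k|\sin\vartheta|$, up to sign, and so does $T_k$ in root mean square. By (B3), all models below belong to $\mathcal M$ when $C_0$ is large and $c$ is small.

**Lemma 4.** *Let $u$ be a unit vector in $\operatorname{span}(u_1,u_2)$, let $d=\lceil\tau^{-1/\alpha}\rceil$, and let $a$ be uniform on $\{-1,1\}^d$. If $0<\kappa\le c$, the law of the sample under $F_0$ is within total variation distance $1/2$ of the mixture of its laws under $F_0+\kappa g_au$.*

*Proof.* Let $x_l\in\mathbb R^d$ contain the values of $r(g_1),\dots,r(g_d)$ at $X_l$, and put $B=\kappa^2\sum_lx_lx_l^\top$. Given the predictors, the alternative shifts $n$ independent standard normal coordinates by $\kappa a^\top x_l$. For an independent copy $a'$ of $a$, the conditional chi-squared divergence satisfies

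$$1+\chi^2=\mathrm E_{a,a'}e^{a^\top Ba'}\le\det(I-B^2)^{-1/2}\le(1-\operatorname{tr}B^2)^{-1/2}$$

when $\operatorname{tr}B^2<1$. The first inequality replaces each sign vector by a standard normal vector, using $\cosh x\le e^{x^2/2}$.

By (B2) and the boundedness of $Z$, we have $|x_l|^2\lesssim1/d$ and $\|\mathrm E\,x_lx_l^\top\|\lesssim d^{-\alpha-1}$. Thus

$$\mathrm E\operatorname{tr}B^2\lesssim\kappa^4(n^2d^{-2\alpha-1}+nd^{-\alpha-1})\lesssim\kappa^4 .$$

For small $c$, $\operatorname{tr}B^2\le1/4$ with probability at least $3/4$. On that event the conditional distance is at most $\sqrt{\chi^2}/2<1/4$. ∎

Suppose a model is within distance $1/2$ of a mixture of models whose targets are all at least $2s$ from its own. Then any estimator errs by at least $s$, with probability at least $1/4$, in one of these models. We apply this fact four times.

*The terms containing $\tau$.* By (B1) and (B2), the perturbation in Lemma 4 adds $h_a\,u\otimes u$ to $\Gamma$, where $h_a\asymp\kappa^2\tau$ for every $a$.

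With the isolated base, take $u=f_k$ and $\kappa^2=c\min(1,k^{-\theta}/\tau)$. This gives the lower bound $\min(1,k^{2\theta}\tau^2)$ for $L_1$.

With the crowded base, take $u=(f_k+f_{k+1})/\sqrt2$ and $\kappa^2=c\min(1,k^{-\theta-1}/\tau)$. By (S.7), this gives $\min(1,k^{2\theta+2}\tau^2)$ for $L_2$ and $L_3$.

*The terms containing $1/n$.* Adding $\kappa\chi_kf_k$ or $\kappa\chi_kf_{k+1}$ to $F_0$ produces Kullback-Leibler divergence $n\kappa^2/2$. By Pinsker's inequality, the distance is at most $1/2$ when $\kappa\le n^{-1/2}$.

Add the first to the isolated base, with $\kappa=c\min(n^{-1/2},b_k)$. The eigenvalue moves by at least $2\kappa b_k$, giving $\min(1,k^\theta/n)$ for $L_1$.

Add the second to the crowded base, with $\kappa=c\min(n^{-1/2},b_k/k)$. The off-diagonal entry becomes $\kappa b_k$, and one diagonal entry grows by $\kappa^2$. By (S.7), this gives $\min(1,k^{\theta+2}/n)$ for $L_2$.

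*The term containing $\delta$.* Add $\kappa g_af_k$ to the isolated base, with $d=\max(32,\lceil\delta^{-1/\alpha}\rceil)$ and $\kappa^2=c\min(1,k^{-\theta}/\delta)$. Then $T_k=\{b_kr(\chi_k)+\kappa r(g_a)\}f_k$.

The Varshamov-Gilbert bound (Tsybakov (2009, Lemma 2.9)) supplies at least $2^{d/8}$ sign vectors at mutual Hamming distance at least $d/8$. By (B2), their targets have squared distances $\asymp\kappa^2\delta$, and their divergences are $\lesssim n\kappa^2d^{-\alpha}\le\kappa^2d$. Fano's inequality bounds the worst-case probability of misidentification below by $1-C\kappa^2-8/d\ge1/4$. This gives $\min(1,k^\theta\delta)$ for $L_3$.

Taking the larger of the two bounds for each loss proves the theorem. ∎

### S5. Proof of Theorem 3(ii)

The assumptions give $k\to\infty$ and $\tau\ll\Delta\ll\delta\ll k^{-\theta}$, so (S.2) and (S.6) apply. Inequalities below hold with probability tending to one, simultaneously for all $\lambda$ in the stated range. The $o_P$ and $O_P$ terms are uniform in the same sense.

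**The example.** Use the lines of Section S4 and $d=2\lceil k^{\theta/\alpha}\rceil$. Consider the polytope of $a\in[-1,1]^d$ for which $g_a$ is orthogonal to the first $d/2$ eigenfunctions of $\Sigma$. An extreme point has at least $d/2$ coordinates equal to $\pm1$. By (B2), a bounded multiple $g$ of this $g_a$ has $\mathrm E\,r(g)^2=k^{-\theta}$. By Proposition 1, $\|\Sigma g\|\lesssim k^{-\theta}$. Set

$$F=gf_k+\sum_{j\ne k}j^{-\theta/2}\chi_jf_j,\qquad\varepsilon=\zeta f_{k+1},\qquad\zeta\sim N(0,1).$$

This model is in $\mathcal Q(m,\theta)$, with $e_j=f_j$ and $\sigma_j^2=j^{-\theta}$.

Write $w_j=\langle w,e_j\rangle$. Let $z$ be the centered vector of the $\zeta_l$, and let $y=\Phi g=\sigma R_k$. Then $\mathbf Yw=\mathbf Sw+w_{k+1}z$. With $\ell=2m\gamma<\theta-1$, disjointness of the supports gives

$$\|Fw\|^2\lesssim\sum_jj^\ell\sigma_j^2w_j^2\qquad\text{for }w\perp e_k.\tag{S.8}$$

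Let $\nu$ be the $k$th eigenvalue of $M$, and let $v=\tilde e_{k,\lambda}$. We show below that $\nu>0$, so $v$ lies in the closed span of the $e_j$. Define

$$M_{kk}=\langle y,Ay\rangle_n,\qquad\beta_\lambda=\langle y,(I-A)y\rangle_n,\qquad\omega_\lambda=\langle z,Az\rangle_n .$$

Here $\beta_\lambda$ is the shrinkage of component $k$, and $\omega_\lambda$ is the inflation of component $k+1$.

**Step 1. One of the two biases always exceeds the gap.** We have $\|\hat\Sigma g-\Sigma g\|=O_P(\sigma n^{-1/2})=o_P(\Delta)$, so $\|\Phi^*y\|=\|\hat\Sigma g\|\lesssim\sigma^2$. By (S.6), $\|y\|_n^2=\sigma^2+o_P(\Delta)$. Apply Jensen's inequality to $x\mapsto\lambda/(\lambda+x)$ and the spectral measure of $\Phi\Phi^*$ at $y$. This gives $\beta_\lambda\ge\|y\|_n^2\lambda/(\lambda+C\sigma^2)$. Thus

$$\beta_\lambda\gtrsim\min(\lambda,\sigma^2),\qquad M_{kk}=\sigma^2-\beta_\lambda+o_P(\Delta),\qquad M_{kk}\le\frac{\|\Phi^*y\|^2}{\lambda}\lesssim\frac{\sigma^4}\lambda.\tag{S.9}$$

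Let $\lambda_0=\delta^2/\Delta\gg\delta$. For $\lambda\ge\lambda_0$, (S.9) gives $\beta_\lambda\gg\Delta$.

Property (B2) and the min-max principle give $\rho_j\gtrsim j^{-\alpha}$. Also $\lambda_0^{-1/\alpha}=n\delta(\Delta/\delta)^{1/\alpha}\gg n\Delta\to\infty$. By Lemma 2, at least $c\lambda_0^{-1/\alpha}$ eigenvalues of $\hat\Sigma$ exceed $\lambda_0$. For all $\lambda\le\lambda_0$, $n\omega_\lambda$ is therefore at least half of one conditionally chi-squared variable with that many degrees of freedom. Hence

$$\inf_{\lambda>0}(\beta_\lambda+\omega_\lambda)/\Delta\to\infty\quad\text{in probability}.\tag{S.10}$$

**Step 2. Cross terms.** The matrices $A_\lambda$ share an eigenbasis in which their eigenvalues are nonincreasing and lie in $[0,1]$. Given the predictors, the uncentered noise has independent standard normal coordinates in this basis. Summation by parts and Doob's inequality give

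$$\mathrm E\sup_\lambda\langle z,A\mathbf Se_j\rangle_n^2\le4\sigma_j^2/n .$$

By (S.2) and (S.3), $n^{-1}\operatorname{tr}(\Gamma D^{-1})\lesssim\tau=o(\Delta)$. The Cauchy-Schwarz inequality now yields, uniformly in $w$,

$$|\langle z,A\mathbf Sw\rangle_n|\le o_P(\Delta^{1/2})\|D^{1/2}w\|.\tag{S.11}$$

**Step 3. The direction when $\lambda\le\sigma^2\log k$.** Let $w$ be a unit vector in $\operatorname{span}(e_1,\dots,e_{k-1},e_{k+1})$. By (S.1), (S.8) and $\Gamma\preceq CkD$,

$$\langle\mathbf Sw,(I-A)\mathbf Sw\rangle_n\lesssim\lambda k^{\ell+1}\langle w,Dw\rangle=o(1)\langle w,Dw\rangle .$$

With (S.6) and (S.11), this gives

$$\langle w,Mw\rangle\ge\langle w,\Gamma w\rangle+\omega_\lambda w_{k+1}^2-o_P(1)\langle w,Dw\rangle .$$

The right side is a diagonal form on a space of dimension $k$. It follows that $\nu\ge\sigma^2+\min(\Delta/2,\ \omega_\lambda-C\Delta)$. By (S.9) and (S.10),

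$$\nu-M_{kk}\gtrsim\Delta+\beta_\lambda.\tag{S.12}$$

On the orthogonal complement of $e_1,\dots,e_{k-2},e_{k+1}$, the form of $M$ is at most that of $\Gamma_n$. Hence $\sigma^2/2\le\nu\lesssim\sigma^2$.

Put $v'=v-v_ke_k$. For $j<k$, the $j$th coordinate of $Mv=\nu v$ gives, uniformly in $j$,

$$\nu v_j=\sigma_j^2v_j+O_P(n^{-1/2}+\lambda+\Delta^{1/2}).$$

Here we used $\|\Gamma_n-\Gamma\|=O_P(n^{-1/2})$, (S.1) and (S.11). Both $\nu$ and the remainder are $O_P(1/k)$, so $|v_j|\le j^\theta O_P(1/k)$.

By (S.8), $\|Fv'\|^2\lesssim\sum_jv_j^2/j$. Splitting this sum at $j=k^{1/(2\theta)}$ shows that it is $O_P(k^{-1/(2\theta)})$. Consequently

$$\lambda\|Fv'\|^2=o_P(1)\min(\lambda,\sigma^2).\tag{S.13}$$

The $k$th coordinate of the eigenvalue equation is

$$(\nu-M_{kk})v_k=\langle e_k,(\Gamma_n-\Gamma)v'\rangle-\langle y,(I-A)\mathbf Sv'\rangle_n+v_{k+1}\langle z,Ay\rangle_n .$$

The first and third terms are $o_P(\Delta)$ by (S.6) and (S.11). The second is at most $(\beta_\lambda\lambda\|Fv'\|^2)^{1/2}=o_P(\beta_\lambda)$ in absolute value. By (S.12), $v_k=o_P(1)$.

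**Step 4. The scores when $\lambda\le\sigma^2\log k$.** Let $\tilde R=A\mathbf Yv$. We have $\langle\tilde R,y\rangle_n=\nu v_k=o_P(\sigma^2)$, so it suffices to show that $\|\tilde R\|_n\gtrsim\sigma$.

Let $\Pi$ project on the closed span of $\{e_j:j>3k\}$. Since $M\succeq\nu\,v\otimes v$,

$$\nu\|\Pi v\|^2\le\|\Pi M\Pi\|\le\|\Pi\Gamma_n\Pi\|\le\sigma^2/4 .$$

Thus $\|\Pi v\|^2\le1/2$, and $q:=\langle v,\Gamma v\rangle\gtrsim\sigma^2$. It follows that $\langle v,Dv\rangle\lesssim q$ and $\|\mathbf Sv\|_n^2=q\{1+o_P(1)\}$. Also, by (S.13),

$$\langle\mathbf Sv,(I-A)\mathbf Sv\rangle_n\le2\lambda\|Fv'\|^2+2v_k^2\|y\|_n^2=o_P(\sigma^2).$$

With (S.11), we get $\langle\mathbf Sv,\tilde R\rangle_n=q\{1+o_P(1)\}$. The Cauchy-Schwarz inequality gives $\|\tilde R\|_n\gtrsim q^{1/2}\gtrsim\sigma$.

**Step 5. The direction when $\lambda>\sigma^2\log k$.** For unit $w\in\operatorname{span}(e_1,\dots,e_{k-1},e_{k+2})$, we have $\mathbf Yw=\Phi Fw$. On this space $D\preceq C\Gamma$, so (S.6) and (S.8) give

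$$\|\Phi Fw\|_n^2\gtrsim\sigma^2,\qquad\|Fw\|^2\lesssim k^\ell\|\Phi Fw\|_n^2.\tag{S.14}$$

Taking $G=Fw$ in (S.1) shows that $\nu\gtrsim\sigma^2/(1+\lambda k^\ell)$. Therefore

$$\nu\lambda/\sigma^4\gtrsim\log k.\tag{S.15}$$

By (S.9), $v_k^2\le M_{kk}/\nu\lesssim1/\log k$.

**Step 6. The scores when $\lambda>\sigma^2\log k$.** Let $G$ be the multiple of $\hat F_\lambda v$ with $\|\Phi G\|_n=1$. For every $H\in\mathcal H$,

$$\langle\mathbf Y^*\Phi G,\mathbf Y^*\Phi H\rangle=\nu\{\langle\Phi G,\Phi H\rangle_n+\lambda\langle G,H\rangle\}.\tag{S.16}$$

Choose $G_0\in\operatorname{span}(\chi_1,\dots,\chi_{k-1})$ so that $\Phi G_0$ is the orthogonal projection of $\Phi G$ on the image of that span. Put $H=G-G_0$, $x=\sigma^2\|G\|^2$ and $x_0=\sigma^2\|G_0\|^2$. By (S.14), $x_0\lesssim k^{\ell-\theta}\to0$.

We have $\|\Phi H\|_n\le1$, and $\mathbf Y^*\Phi H$ lies in the range of the projection $\Pi'$ on the closed span of $\{e_j:j\ge k\}$. For any $K\in\mathcal H$,

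$$\|\Pi'\mathbf Y^*\Phi K\|^2\le2\|\Pi'\Gamma_n\Pi'\|\,\|\Phi K\|_n^2+2\langle z,\Phi K\rangle_n^2\lesssim\sigma^2(\|\Phi K\|_n^2+\sigma^2\|K\|^2).$$

The last step uses (S.1) with penalty $\delta\le\sigma^2$, together with $\omega_\delta=O_P(\delta)=o_P(\sigma^2)$.

The left side of (S.16) is thus at most $C\sigma^2(1+x)$. The right side is at least $\nu\lambda(x-x_0)/(2\sigma^2)$. By (S.15), $x\le x_0+C(1+x)/\log k$, so $x=o_P(1)$. Finally,

$$|\langle\Phi G,y\rangle_n|\le\|G\|\,\|\Phi^*y\|\lesssim\sigma x^{1/2}=o_P(\|y\|_n).$$

Steps 3–6 cover all $\lambda>0$. ∎

## References

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* **50**, 381–393.

Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *The Annals of Statistics* **46**, 60–89.

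Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics* **7**, 331–368.

Chen, R., Tian, S., Huang, D., Lin, Q. and Liu, J. S. On the optimality of functional sliced inverse regression. *Statistica Sinica*, doi:10.5705/ss.202023.0396.

Hall, P. and Marron, J. S. (1990). On variance estimation in nonparametric regression. *Biometrika* **77**, 415–419.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

Jirak, M. and Wahl, M. (2020). Perturbation bounds for eigenspaces under a relative gap condition. *Proceedings of the American Mathematical Society* **148**, 479–494.

Kim, J. S., Staicu, A.-M., Maity, A., Carroll, R. J. and Ruppert, D. (2018). Additive function-on-function regression. *Journal of Computational and Graphical Statistics* **27**, 234–244.

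Luo, R. and Qi, X. (2017). Function-on-function linear regression by signal compression. *Journal of the American Statistical Association* **112**, 690–705.

Mas, A. and Ruymgaart, F. (2015). High-dimensional principal projections. *Complex Analysis and Operator Theory* **9**, 35–63.

McLean, M. W., Hooker, G., Staicu, A.-M., Scheipl, F. and Ruppert, D. (2014). Functional generalized additive models. *Journal of Computational and Graphical Statistics* **23**, 249–269.

Müller, H.-G., Wu, Y. and Yao, F. (2013). Continuously additive models for nonlinear functional regression. *Biometrika* **100**, 607–622.

Natterer, F. (1986). *The Mathematics of Computerized Tomography*. Wiley, Chichester.

Qi, X. and Luo, R. (2019). Nonlinear function-on-function additive model with multiple predictor curves. *Statistica Sinica* **29**, 719–739.

Reimherr, M., Sriperumbudur, B. and Taoufik, B. (2018). Optimal prediction for additive function-on-function regression. *Electronic Journal of Statistics* **12**, 4571–4601.

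Scheipl, F., Staicu, A.-M. and Greven, S. (2015). Functional additive mixed models. *Journal of Computational and Graphical Statistics* **24**, 477–501.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Wahl, M. (2019). On the perturbation series for eigenvalues and eigenprojections. arXiv:1910.08460.

Wang, X. and Ruppert, D. (2015). Optimal prediction in an additive functional model. *Statistica Sinica* **25**, 567–589.

Zhang, A. R., Cai, T. T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. *The Annals of Statistics* **50**, 53–80.
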